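# How Much a Prediction Reduces Regret in Gaussian Process Bandits with Rough Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

An expensive objective often comes with a cheap machine learning prediction. Chen and Tong (2026) model the two as Gaussian processes with a common kernel and correlation $\rho$. Their analysis suggests that abundant offline predictions reduce regret by the factor $s=\sqrt{1-\rho^2}$, whatever the kernel. We ask whether the attainable reduction depends on how rough the objective is. For Matérn-type kernels of smoothness $\nu\in(0,2)\setminus\{1\}$, in every dimension, we prove that the optimal Bayesian regret has order $\Phi_\nu(s)\sqrt T$ once $T$ exceeds a polynomial in $1/s$, where

$$
\Phi_\nu(s)=\begin{cases}
s, & 0<\nu<1,\\
s^{2-\nu}, & 1<\nu<3/2,\\
s^{1/2}\log(e/s), & \nu=3/2,\\
s^{(2-\nu)/(2\nu-2)}, & 3/2<\nu<2.
\end{cases}
$$

The upper and lower bounds match up to constants independent of $\rho$ and $T$. The value of a prediction thus has two phase transitions, and the widely used Matérn-3/2 kernel sits exactly on the second. For $\nu>1$, our algorithm attains the rate by querying points it has already eliminated.

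## 1. Introduction

When evaluations require experiments or human judgment, it is natural to let a predictive model guide the search. Chen and Tong (2026) formalize this within Gaussian process (GP) bandits. The objective $f$ and its prediction $f^{\mathrm{ML}}$ share a kernel and have correlation $\rho$, and the prediction can be queried freely in advance. Their regret bound for the algorithm PA-GP-UCB contains a factor that tends to $s=\sqrt{1-\rho^2}$ as the offline data grow.

That bound does not determine what the prediction is worth. It is compared only with another upper bound, and both involve the information gain $\gamma_T$, which grows polynomially for Matérn kernels. Its leading constant $C_1$ also satisfies $C_1s^2\ge 8\eta^2$, where $\eta^2$ is the noise variance, so the bound does not vanish as $\rho\to1$.

We study the regret of the best possible algorithm in this model. Our contributions are as follows:

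- We give an algorithm, Prediction-Augmented Probing and Elimination (PA-PE), with expected regret $O(\Phi_\nu(s)\sqrt T)$.
- We prove a matching lower bound, even for algorithms that know $f^{\mathrm{ML}}$ exactly.
- We conclude that $s$ is the correct factor for $\nu<1$, a range excluded by the differentiability assumption of Chen and Tong. For $1<\nu<2$, where their assumption holds, no algorithm attains it as $s\to0$.

The rates have the following informal explanation. Suppose all remaining candidates are $\varepsilon$-optimal and we wish to halve $\varepsilon$. The candidates typically span a distance $\varepsilon^{1/\nu}$. With probability about $q$ there is a near tie, and they span $(\varepsilon/q)^{1/\nu}$. Comparing them by direct sampling costs regret $1/\varepsilon$.

With a prediction, only the residual $f-\rho f^{\mathrm{ML}}$ has to be learned. If $\nu<1$, the residual is nearly constant across the candidates unless $q\lesssim s$. If $\nu>1$, it has a slope, which matters at small scales however small $s$ is. This slope can be measured at distant, suboptimal points, because the prediction explains most of the nonlinearity in between. The cost falls to $\chi(q)/\varepsilon$, where

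$$\chi(q)=\min\{1,(s^{2-\nu}/q)^{1/(\nu-1)}\}.$$

Balancing this against the cost $T\varepsilon$ of stopping, and averaging over $q$, gives regret $\sqrt T\int_0^1\sqrt{\chi(q)}\,dq$. Rare near ties dominate the integral when $\nu<3/2$, and typical objectives dominate when $\nu>3/2$.

Appendix A discusses related work.

## 2. Problem Statement and Preliminaries

We use the two-stage model of Chen and Tong on $\mathcal X=[0,1]^d$, and write $g=f^{\mathrm{ML}}$. The ground-truth and prediction oracles return $f(x)$ and $g(x)$ with independent Gaussian noise of variances $\eta^2>0$ and $\eta_{\mathrm{ML}}^2$. An algorithm first makes finitely many prediction queries. It then chooses $x_1,\dots,x_T$ sequentially and observes both oracles at each point. The model parameters and $T$ are known.

**Objective.** Let $x^*$ maximize $f$ on $\mathcal X$, and put $\Delta(x)=f(x^*)-f(x)$ and $R_T=\sum_{t\le T}\Delta(x_t)$. Let $R_T^\star(\rho)$ be the infimum of $\mathbb E R_T$ over all algorithms.

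**Gaussian Process Model.** For $|\rho|<1$ and $s=\sqrt{1-\rho^2}$,

$$f=\rho g+s\xi,\qquad g,\xi\ \text{ independent }\ \mathcal{GP}(0,K).$$

The process $f^\perp=sg-\rho\xi$ is an independent copy of $f$, and

$$\xi=sf-\rho f^\perp. \tag{1}$$

**Assumption 2.1.** The kernel $K$ is stationary on $\mathbb R^d$. Its spectral density lies between two positive multiples of $(1+|\zeta|)^{-2\nu-d}$, where $\nu\in(0,1)\cup(1,2)$.

This includes the Matérn-$\nu$ kernels with any lengthscale. Sample paths are Hölder continuous, and continuously differentiable if $\nu>1$. The maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

**Notations.** Distances and closed balls $B(x,r)$ use the supremum norm. Let $S(\varepsilon)=\{x\in\mathcal X:\Delta(x)\le\varepsilon\}$. The family $\mathcal C_r$ of *cells* consists of the cubes $r(j+[0,1]^d)$, $j\in\mathbb Z^d$, that meet $\mathcal X$. A cell $Q$ has center $z_Q$ and gap $\Delta(Q)=\min_{Q\cap\mathcal X}\Delta$.

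Positive constants $c,C$ may change between occurrences. They depend only on $K,\eta,\eta_{\mathrm{ML}}$ and any parameters shown as subscripts, never on $\rho$ or $T$. We call $T$ *large* if $T\ge(C_0/s)^{C_0}$ for a sufficiently large such constant $C_0$. Finally, set

$$
(s_*,p)=\begin{cases}(s,\ 4),&\nu<1,\\ (s^{2-\nu},\ 1/(\nu-1)),&\nu>1,\end{cases}
\qquad \chi(q)=\min\{1,(s_*/q)^p\},
$$

and $\mathcal P=\{2^{-i}:i\ge0,\ 2^{-i}>s_*/2\}$. Considering the cases $p>2$, $p=2$ and $p<2$ gives

$$\sum_{q\in\mathcal P}q\sqrt{\chi(q)}\ \asymp\ \int_0^1\sqrt{\chi(q)}\,dq\ \asymp\ \Phi_\nu(s). \tag{2}$$

## 3. The PA-PE Algorithm

**Offline Stage Design.** Query the prediction $T^6$ times at each point of a grid of mesh $T^{-C}$. Let $\hat g$ be the piecewise constant extension of the averages. Both the noise and the Hölder constant of $g$ have Gaussian tails, so for a suitable $C$,

$$\mathbb P(\|\hat g-g\|_\infty>T^{-2})\le CT^{-4}. \tag{3}$$

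**Online Stage Design.** The algorithm maintains active sets $\mathcal X=A_0\supseteq A_1\supseteq\cdots$ with tolerances $\varepsilon_\ell=2^{-\ell}\log T$. In phase $\ell$, the *price* of a query at $x$ is

$$\min\{\varepsilon_j:j\le\ell,\ x\in A_j\}.$$

This is the algorithm's own upper estimate of $\Delta(x)$. To *commit* means to play one active point for all remaining rounds.

Each phase chooses finitely many *nodes*. At each node it estimates the residual $u=f-\rho g$ by the average ground-truth observation minus $\rho\hat g$. Let $\kappa=1/(4(2+d/\nu+2p))$.

**Algorithm 1 (PA-PE).** For $\ell=0,1,\dots$, with $A=A_\ell$ and $\varepsilon=\varepsilon_\ell$:

1. Let $q$ be the largest element of $\mathcal P$ with $\operatorname{diam}A\le(\varepsilon/q)^{1/\nu}$, or $q=\min\mathcal P$ if there is none. Set
$$D=(\varepsilon/q)^{1/\nu},\qquad Y=T\varepsilon^2/\chi(q),\qquad\beta=Y^\kappa.$$
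If $Y<1$, commit.
2. Choose one of three designs.
   - **Direct**, if $q\le\beta s_*$. Set $r=(\varepsilon/(s\beta))^{1/\nu}$ and partition $A$ according to the cells of $\mathcal C_r$. If $\nu<1$, choose one node in each piece. If $\nu>1$, choose at most $d+1$ nodes in each piece, such that every point of the piece is an affine combination of them with coefficients in $[-2,2]$. Assign $n=\lceil\beta^2/\varepsilon^2\rceil$ queries to each node.
   - **Free**, if $q>\beta s_*$ and $\nu<1$. Define $r$ as above, and use no nodes.
   - **Probe**, if $q>\beta s_*$ and $\nu>1$. Set $r=(\varepsilon/(s\beta D))^{1/(\nu-1)}$. Let $D_i$ be the width of $A$ in coordinate $i$. The nodes are one point $z\in A$ and, for each $D_i>0$, one point $z_i=z\pm(rD_i/D)e_i\in\mathcal X$. Assign $n=\lceil s^{-2}r^{-2\nu}\rceil$ queries to each node.
3. If the total price of the design exceeds $T\varepsilon$, commit. Otherwise make the queries.
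4. Let $\hat u$ interpolate the node estimates by a constant ($\nu<1$) or affine ($\nu>1$) function, piece by piece in the direct design. In the free design take $\hat u=0$. With $\hat f=\rho\hat g+\hat u$, set
$$A_{\ell+1}=\{x\in A:\hat f(x)\ge\sup\nolimits_A\hat f-\varepsilon/4\}.$$

The algorithm stops after $T$ rounds. For the direct design with $\nu>1$, take nodes spanning a simplex of at least half the supremal volume in the affine hull of the piece. Cramer's rule then bounds the coefficients. All active sets are finite unions of possibly half-open polytopes, so the choices can be made measurably.

## 4. Theoretical Guarantees

All three statements assume Assumption 2.1, $|\rho|<1$ and $T\ge(C_0/s)^{C_0}$.

**Theorem 4.1 (Upper Bound).** PA-PE satisfies $\mathbb ER_T\le C\,\Phi_\nu(s)\sqrt T$.

**Theorem 4.2 (Lower Bound).** Fix any algorithm, possibly with exact knowledge of $g$, and let $\mathcal R(f,g)=\mathbb E[R_T\mid f,g]$. Let $q=s$ if $\nu<1$, and let $q\in[s_*,1]$ be arbitrary if $\nu>1$. Then

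$$\mathbb P\Big(\mathcal R(f,g)\ge c\sqrt{\chi(q)T}\Big)\ge cq.$$

The theorems are proved in Appendices C and D, using the estimates of Appendix B.

**Corollary 4.3 (Value of a Prediction).**

$$R_T^\star(\rho)\asymp\Phi_\nu(s)\sqrt T\qquad\text{and}\qquad \frac{R^\star_T(\rho)}{R^\star_T(0)}\asymp\Phi_\nu(s).$$

*Proof.* The upper bound is Theorem 4.1. For $\nu<1$, Theorem 4.2 gives $\mathbb ER_T\ge c^2s\sqrt T$. For $\nu>1$, its inequality extends to $q<s_*$, because $\chi=1$ on $(0,s_*]$. Integrating the quantile function of $\mathcal R$ gives $\mathbb ER_T\ge c^2\sqrt T\int_0^1\sqrt{\chi(q)}\,dq$, and (2) applies. The ratio follows from $\Phi_\nu(1)=1$. ∎

At $\rho=0$ the prediction is independent of $f$, so the ratio compares optimal regret with and without a prediction. For Matérn-1/2 it has order $(1-\rho^2)^{1/2}$. For Matérn-3/2 it has order

$$(1-\rho^2)^{1/4}\log\frac{e}{1-\rho^2}.$$

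## 5. Conclusions

Correlation alone does not determine how much a prediction helps. The exponent of $s$ in the optimal regret is $1$ for $\nu<1$, falls to $1/2$ at $\nu=3/2$, and tends to $0$ as $\nu\uparrow2$.

Our proofs do not cover $\nu=1$ or $\nu\ge2$. The constants are not explicit, so the comparison is informative mainly for accurate predictions. We have not minimized the offline budget or considered unknown $\rho$.

## Impact Statement

This work is theoretical. PA-PE deliberately evaluates options it believes to be inferior, which needs separate justification when evaluations involve people.

## Appendix A. Related Work

The model and its residual decomposition come from Chen and Tong (2026). They build on GP-UCB (Srinivas et al., 2010), prediction-powered inference (Angelopoulos et al., 2023), and its finite-armed bandit counterpart (Ji et al., 2025).

Huang et al. (2026) obtain a Matérn regret upper bound containing a smoothness-dependent power of $1-\rho^2$. In their model the observation *errors* are correlated and the objective is a fixed function in the reproducing kernel Hilbert space (RKHS), so the gain comes from reduced noise. Multi-fidelity bandits (Kandasamy et al., 2016) assume a uniformly bounded prediction error and charge for predictions. We know of no earlier publication that determines the optimal dependence on $\rho$ in the setting studied here.

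Without predictions, Bayesian regret close to $\sqrt T$ is known for smooth kernels (Scarlett, 2018; Iwazaki, 2025; *Posterior-Width UCB*, 2026) and for Brownian motion (Wang et al., 2020). Our contribution is the dependence on $\rho$. Counting near-optimal cells in expectation appears in Grill et al. (2018), Wang et al. (2020) and *Posterior-Width UCB*. We prove the weighted versions that we need.

Scarlett and Wang et al. also use elimination, and reduce Bayesian lower bounds to two-point tests. Our direct design uses the barycentric spanners of Awerbuch and Kleinberg (2004), and our probes are finite differences in the manner of Kiefer and Wolfowitz (1952). That clearly suboptimal actions can be worth sampling is familiar from linear bandits (Lattimore and Szepesvári, 2017).

## Appendix B. The Objective Near Its Maximizer

### B.1. Counting Near-Optimal Cells

Let $\mathcal H$ be the RKHS of $K$ on $\mathbb R^d$. For $h\in\mathcal H$, the Paley–Wiener variable $\langle f,h\rangle$ is centered Gaussian, with variance $\|h\|_{\mathcal H}^2$ and covariance $h(x)$ with $f(x)$. The Cameron–Martin formula (Bogachev, 1998) states that, for $F\ge0$,

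$$\mathbb EF(f+h)=\mathbb E\big[F(f)\,e^{\langle f,h\rangle-\|h\|_{\mathcal H}^2/2}\big]. \tag{4}$$

For nonzero $\varphi\in C_c^\infty$ and $0<r\le1$, Assumption 2.1 gives

$$\|r^\nu\varphi((\cdot-z)/r)\|^2_{\mathcal H}\asymp\int|\hat\varphi(\zeta)|^2(r+|\zeta|)^{2\nu+d}\,d\zeta\in[c_\varphi,C_\varphi]. \tag{5}$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. For a grid cube $Q$ of side $r$, define

$$b_Q=r^\nu\psi((\cdot-z_Q)/r),\qquad Q^+=B(z_Q,r),\qquad U_Q=\{x^*\in Q^+\}.$$

At most $3^d$ of the events $U_Q$ occur together. If $\Delta(Q)<\tau r^\nu$, then every maximizer of $f+\tau b_Q$ lies in $Q^+$.

**Lemma B.1 (Near-optimal cells).** Let $0<r\le1$ and $a\ge1$. All sums are over $Q\in\mathcal C_r$.

(a) $N(r,a):=\sum_Q\mathbb P(\Delta(Q)\le ar^\nu)\le Ca^{d/\nu}$.

(b) Let each $Z_Q$ be centered and jointly Gaussian with $f$. Suppose $\operatorname{Var}Z_Q\le1$ and $\sup_x|\operatorname{Cov}(Z_Q,f(x))|\le ar^\nu$. Then, for $\lambda>0$,
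$$\sum_Q\mathbb E\big[e^{\lambda|Z_Q|}\mathbf 1\{\Delta(Q)\le ar^\nu\}\big]\le C_\lambda a^{d/\nu}.$$

(c) $\sum_Q\mathbb E[e^{\lambda|\langle f,b_Q\rangle|}\mathbf 1_{U_Q}]\le C_\lambda$.

*Proof.* Let $M(r)=\sup_{r\le r'\le1}N(r',1)$, so that $1\le M(r)<\infty$. We first prove all three bounds with an extra factor $M(r)$, and then bound $M(r)$.

For (a), put $r'=a^{1/\nu}r$. If $r'>1$, then $|\mathcal C_r|\le Ca^{d/\nu}$. Otherwise, cover $S(ar^\nu)$ by the cells of $\mathcal C_{r'}$ that meet it. Each of them meets at most $Ca^{d/\nu}$ cells of $\mathcal C_r$. In both cases $N(r,a)\le Ca^{d/\nu}M(r)$.

For (b), we may assume $\operatorname{Var}Z_Q=1$, by adding independent Gaussian noise to $Z_Q$ and using Jensen's inequality. The process $f^\circ=f-Z_Q\operatorname{Cov}(Z_Q,f(\cdot))$ is independent of $Z_Q$. Its gap satisfies $|\Delta^\circ(Q)-\Delta(Q)|\le2ar^\nu|Z_Q|$. Therefore

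$$
\mathbb P(\Delta(Q)\le ar^\nu\mid Z_Q=z)\le\mathbb P\big(\Delta^\circ(Q)\le(1+2|z|)ar^\nu\big)\le2\,\mathbb P\big(\Delta(Q)\le(3+2|z|)ar^\nu\big).
$$

The last step uses independence and $\mathbb P(|Z_Q|\le1)\ge1/2$. Sum over $Q$, apply the bound on $N$, and integrate against $e^{\lambda|z|}$ times the normal density. The result is at most $C_\lambda a^{d/\nu}M(r)$.

For (c), on $U_Q$ one of the $3^d$ cubes equal or adjacent to $Q$ is a cell with gap zero. Apply the previous bound once for each of these offsets, with $a=1$ and the variables $\langle f,b_Q\rangle/C$. This gives $C_\lambda M(r)$.

Finally, (4) with $h=2b_Q$ and the Cauchy–Schwarz inequality give

$$
N(r,1)\le\sum_Q\mathbb E\big[e^{2|\langle f,b_Q\rangle|}\mathbf 1_{U_Q}\big]\le3^{d/2}\Big(\sum_Q\mathbb E\big[e^{4|\langle f,b_Q\rangle|}\mathbf 1_{U_Q}\big]\Big)^{1/2}\le C\sqrt{M(r)}.
$$

Since $M$ is nonincreasing, $M(r)\le C\sqrt{M(r)}$. Hence $M(r)\le C^2$. ∎

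### B.2. Regularity at Near-Optimal Cells

Let $k=\lfloor\nu\rfloor\in\{0,1\}$ and $\nabla^0\varphi=\varphi$. Define

$$\omega_r(\varphi;U)=r^{k-\nu}\sup_{x,y\in U}\|\nabla^k\varphi(x)-\nabla^k\varphi(y)\|_1,$$

and write $\omega_Q(\varphi)=\omega_r(\varphi;B(z_Q,10r))$ for $Q\in\mathcal C_r$.

**Lemma B.2 (Local modulus).** For $0<r\le1$ and $a,m\ge1$,

$$\mathbb E\,\omega_Q(f)^m\le C_m,\qquad\sum_{Q\in\mathcal C_r}\mathbb E\big[\omega_Q(f)^m\mathbf 1\{\Delta(Q)\le ar^\nu\}\big]\le C_ma^{d/\nu}.$$

*Proof.* By Hölder's inequality and Lemma B.1(a), we may assume $d/m<\min\{\nu-k,\,k+1-\nu\}$. For a family of random variables $(V_Q)$, define the seminorm

$$\|V_Q\|_*=\Big(a^{-d/\nu}\sum_Q\mathbb E\big[|V_Q|^m\mathbf 1\{\Delta(Q)\le ar^\nu\}\big]\Big)^{1/m}.$$

Split the spectrum into $\{|\zeta|\le1\}$ and the shells $\{2^{j-1}<|\zeta|\le2^j\}$. This writes $f=\sum_{j\ge0}f_j$ with independent, smooth, stationary summands. With $r_j=2^{-j}$, we have $\operatorname{Var}\partial^\alpha f_j(x)\le C_\alpha r_j^{2(\nu-|\alpha|)}$.

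Thus $r_j^{|\alpha|-\nu}\partial^\alpha f_j(x)$ has bounded variance. Its covariance with $f(y)$ equals its covariance with $f_j(y)$, and so is at most $C_\alpha r_j^\nu$ in absolute value. Apply Lemma B.1(b) with $a\max\{1,(r_j/r)^\nu\}$ in place of $a$. For every $v\in\mathbb R^d$, we get

$$\|\partial^\alpha f_j(z_Q+v)\|_*\le C_{m,\alpha}\,r_j^{\nu-|\alpha|}\max\{1,r_j/r\}^{d/m}.$$

Since $m>d$, Sobolev's inequality on a cube $U$ of side at least $\delta$ gives

$$\sup_U|\varphi|^m\le C_m\delta^{-d}\int_U\big(|\varphi|^m+\delta^m|\nabla\varphi|^m\big).$$

Taking $U=B(z_Q,10r)$ and $\delta=\min\{r,r_j\}$ yields

$$\Big\|\sup_{B(z_Q,10r)}|\partial^\alpha f_j|\Big\|_*\le C_{m,\alpha}\,r_j^{\nu-|\alpha|}\max\{r/r_j,\,r_j/r\}^{d/m}.$$

For $r_j<r$, use this with $|\alpha|=k$. For $r_j\ge r$, use it with $|\alpha|=k+1$ and apply the mean value theorem. Then

$$\|\omega_Q(f)\|_*\le C_m\sum_{r_j<r}(r_j/r)^{\nu-k-d/m}+C_m\sum_{r_j\ge r}(r/r_j)^{k+1-\nu-d/m}\le C_m.$$

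This proves the second claim. The same computation with the ordinary $L^m$ norm proves the first, and shows that the series converges locally in $C^k$. ∎

### B.3. Near Ties

For $\varepsilon>0$ and $q\in(0,1]$, let $D=(\varepsilon/q)^{1/\nu}$. Let $\Gamma(\varepsilon,q)$ be the sure event if $q=1$, and the event $\{\operatorname{diam}S(\varepsilon)>2^{-1/\nu}D\}$ otherwise. Let $J_r$ be the number of cells of $\mathcal C_r$ meeting $S(\varepsilon)$, and let $W_r=\omega_r(f;B(x^*,2r))$.

**Lemma B.3 (Near ties).** For $0<r\le1$ and $\Gamma=\Gamma(\varepsilon,q)$:

(a) $\mathbb E[\mathbf 1_\Gamma J_r]\le Cq(1+D/r)^d$ and $\mathbb P(\Gamma)\le Cq$.

(b) If $D\le r$, then $\mathbb E[\mathbf 1_\Gamma(1+W_r)]\le Cq$.

*Proof.* For $q=1$, use Lemmas B.1(a) and B.2. Let $q<1$ and $\delta=2^{-1-1/\nu}D$, so that $\varepsilon<8q\delta^\nu$. We may assume $\delta\le1$, since otherwise $\Gamma$ is empty. For $Q\in\mathcal C_\delta$, put

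$$\mathcal T_Q=\{\Delta(Q)\le\varepsilon,\ S(\varepsilon)\not\subseteq Q^+\}.$$

On $\Gamma$, the event $\mathcal T_Q$ holds for every $Q\in\mathcal C_\delta$ meeting $S(\varepsilon)$.

Write $f=f^\circ+\theta b_Q$, where $\theta=\langle f,b_Q\rangle/\|b_Q\|_{\mathcal H}^2$ is independent of $f^\circ$ and has a Gaussian density $\mu$. Fix $f^\circ$. On $\mathcal T_Q$, the difference

$$\max_{Q\cap\mathcal X}f-\sup_{\mathcal X\setminus Q^+}f$$

lies in $[-\varepsilon,\varepsilon]$. It is affine in $\theta$ with slope $\delta^\nu$. So the values $\theta_0$ for which $\mathcal T_Q$ holds lie in an interval of length $16q$.

For any such $\theta_0$ and any $\theta\in[\theta_0+8,\theta_0+9]$, the function $f=f^\circ+\theta b_Q$ satisfies $U_Q$, and $\mu(\theta_0)\le e^{9|\langle f,b_Q\rangle|}\mu(\theta)$. Let $V_Q\ge1$ be a functional of $f$ that is $C$-Lipschitz in $\theta$. Averaging over $\theta$, and then integrating over $\theta_0$ and $f^\circ$, gives

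$$\mathbb E[V_Q\mathbf 1_{\mathcal T_Q}]\le Cq\,\mathbb E\big[V_Q\,e^{9|\langle f,b_Q\rangle|}\mathbf 1_{U_Q}\big]. \tag{6}$$

With $V_Q=1$, Lemma B.1(c) yields $\mathbb E[\mathbf 1_\Gamma J_\delta]\le Cq$. Part (a) follows from $J_\delta\ge1$ and $J_r\le C(1+\delta/r)^dJ_\delta$.

For (b), take $V_Q=1+\omega_r(f;B(z_Q,3r))$. This is $C$-Lipschitz in $\theta$, because $\omega_r(b_Q;\mathbb R^d)\le C(\delta/r)^{\nu-k}\le C$. Considering a cell of $\mathcal C_\delta$ that contains $x^*$ shows that

$$\mathbf 1_\Gamma(1+W_r)\le\sum_QV_Q\mathbf 1_{\mathcal T_Q}.$$

On $U_Q$ we have $V_Q\le1+\omega_{Q^*}(f)$, where $Q^*\in\mathcal C_r$ contains $x^*$. Hence $\sum_Q\mathbb E[V_Q^2\mathbf 1_{U_Q}]\le C$ by Lemma B.2. Now sum (6) and apply Cauchy–Schwarz and Lemma B.1(c). ∎

Part (a) implies that, for all $r,\lambda>0$,

$$\mathbb P\big(\exists x\in\mathcal X:\ |x-x^*|\ge r,\ \Delta(x)\le\lambda r^\nu\big)\le C\lambda. \tag{7}$$

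## Appendix C. Proof of Theorem 4.1

In the analysis we let the phases continue beyond the horizon, and charge only the first $T$ queries. The algorithm eventually commits, because $Y\to0$.

### C.1. Parameters and Active Sets

The quantities $\varepsilon,D,Y,\beta,r$ and the type of design are determined by $(\ell,q)$. Suppose $Y\ge1$ and $T$ is large. Then $\varepsilon\ge(s^p/T)^{1/2}\ge1/T$. Also $\beta\ge\varepsilon$, since $\varepsilon>1$ implies $\beta\ge T^\kappa\ge\log T$.

In the direct and free designs,

$$r^\nu\le s^{-1}T^{-\kappa}\log T,\qquad (D/r)^\nu=s\beta/q.$$

In the probe design $\beta<1/s$, so $T\varepsilon^2\le s^{-1/\kappa}$. There we have

$$r^{\nu-1}\le\varepsilon^{1-1/\nu}/s,\qquad (D/r)^{\nu-1}=s\beta/q<1.$$

Since $s\le s_*<2q$, every design therefore satisfies

$$r\le1/2,\qquad\varepsilon\le\beta r^\nu,\qquad D/r\le(2\beta)^{1/\nu}. \tag{8}$$

In particular, the probe nodes can be placed in $\mathcal X$, and rounding at most doubles $n$. In the free and probe designs, $q>\min\mathcal P$, and so $\operatorname{diam}A\le D\le r$.

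Let $\mathcal G=\{\max_{\mathcal X}\Delta\le\log T,\ \|\hat g-g\|_\infty\le T^{-2}\}$. By (3) and Gaussian concentration, $\mathbb P(\mathcal G^c)\le CT^{-4}$. By Cauchy–Schwarz, $\mathbb E[R_T\mathbf 1_{\mathcal G^c}]\le C$.

A phase that reaches step 4 *succeeds* if the oscillation of $\hat f-f$ on $A$ is at most $\varepsilon/8$, and *fails* otherwise. Let $\mathcal E_{\ell,q}$ be the event that $\mathcal G$ holds, all phases before $\ell$ succeed, and phase $\ell$ selects $q$. On this event,

$$S(\varepsilon_j/4)\subseteq A_j\subseteq S(\varepsilon_j)\qquad\text{for all }j\le\ell. \tag{9}$$

This follows by induction: after a successful phase with $x^*\in A$, the quantity $\sup_A\hat f-\hat f(x)$ is within $\varepsilon/8$ of $\Delta(x)$ for all $x\in A$.

By (9), the price of $x$ lies between $\Delta(x)$ and $\max\{\varepsilon,8\Delta(x)\}$. The choice of $q$ also gives $\mathcal E_{\ell,q}\subseteq\Gamma:=\Gamma(\varepsilon,q)$. By Lemma B.3(a) and (8),

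$$\mathbb E[\mathbf 1_\Gamma J_r]\le Cq\beta^{d/\nu}. \tag{10}$$

### C.2. Bounding the Failure Probability

**Lemma C.1 (Failure).** If $Y\ge1$, then $\mathbb P(\mathcal E_{\ell,q},\ \text{phase }\ell\text{ fails})\le CqY^{-3/4}$.

*Proof.* Let $\Omega$ be the maximum of $\omega_Q(\xi)$ over the $J_r$ cells meeting $S(\varepsilon)$. Let $\Xi$ be the largest absolute standardized noise average at a node, with $\Xi=0$ if there are no nodes. We claim that on $\mathcal E_{\ell,q}$,

$$\operatorname{osc}_A(\hat f-f)\le C(\Omega+\Xi)\,\varepsilon/\beta+CT^{-2}. \tag{11}$$

*Direct design.* On each piece, $u=s\xi$ is within $Cs\Omega r^\nu=C\Omega\varepsilon/\beta$ of a polynomial of degree at most $k$. The interpolation reproduces such polynomials and has bounded weights. Each noise average has standard deviation at most $\eta\varepsilon/\beta$.

*Free design.* Here $A\subseteq B(x^*,r)$, so $\operatorname{osc}_Au\le s\Omega r^\nu=\Omega\varepsilon/\beta$.

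*Probe design.* The nodes and $A$ lie in $B(x^*,2r)$. The difference quotient of $u$ between $z$ and $z_i$ is within $s\Omega r^{\nu-1}$ of $\partial_iu$ throughout this ball. With exact node values, the interpolation error therefore has oscillation at most $Cs\Omega r^{\nu-1}D=C\Omega\varepsilon/\beta$ on $A$. Errors in the node values enter the oscillation with a factor of at most $2dD/r\le2d$. For the noise, $(D/r)\,n^{-1/2}\le sr^{\nu-1}D=\varepsilon/\beta$.

This proves (11). Since $\varepsilon\ge1/T$, failure implies $\Omega+\Xi\ge c\beta$. By (1), one of

$$\Xi,\qquad\max_Q\omega_Q(f^\perp),\qquad s\max_Q\omega_Q(f)$$

is then at least $c\beta/3$, where the maxima run over the same $J_r$ cells.

There are at most $(d+1)J_r$ nodes, and their noise is independent of $f$, $g$ and the past. The event $\Gamma$ and the $J_r$ cells are determined by $f$, which is independent of $f^\perp$. By a union bound, Markov's inequality and Lemma B.2, the first two alternatives have probability at most $C_m\beta^{-m}\mathbb E[\mathbf 1_\Gamma J_r]$.

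Lemma B.2 with $a=\beta$ bounds the probability of the third by $C_m(s/\beta)^m\beta^{d/\nu}$. Using (10) and $s\le2q$, the total is at most $C_mq\beta^{d/\nu-m}$. Take $m=d/\nu+3/(4\kappa)$. ∎

### C.3. Bounding the Price

**Lemma C.2 (Price).** If $Y\ge1$, the total price $\Pi_\ell$ of the design chosen in step 2 satisfies

$$\mathbb E[\Pi_\ell\mathbf 1_{\mathcal E_{\ell,q}}]\le CqY^{1/4}\chi(q)/\varepsilon.$$

*Proof.* The free design costs nothing. In the direct design, $\Pi_\ell\le CJ_r\beta^2/\varepsilon$ and $\chi(q)\ge\beta^{-p}$. By (10), the expectation is at most $Cq\beta^{2+d/\nu+p}\chi(q)/\varepsilon$.

Consider the probe design, and write $W=W_r$. Since $s\beta<1$, we have $\varepsilon\le r^{\nu-1}D\le r^\nu$. Optimality of $x^*$ on the cube gives $\partial_if(x^*)(x_i-x_i^*)\le0$ for every $x\in\mathcal X$ and every $i$. Hence, for $x\in A$, Taylor's theorem gives

$$\sum_i|\partial_if(x^*)|\,|x_i-x_i^*|\le\Delta(x)+Wr^{\nu-1}D\le(1+W)r^{\nu-1}D.$$

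Some $x\in A$ has $|x_i-x_i^*|\ge D_i/3$. Thus $|\partial_if(x^*)|D_i\le3(1+W)r^{\nu-1}D$, and

$$\Delta(z_i)\le\Delta(z)+\frac{rD_i}{D}\big(|\partial_if(x^*)|+Wr^{\nu-1}\big)\le C(1+W)r^\nu.$$

Therefore $\Pi_\ell\le C(1+W)s^{-2}r^{-\nu}$. Substituting the definitions of $r$ and $D$ gives

$$s^{-2}r^{-\nu}=s^{-2}(s\beta D/\varepsilon)^{\nu p}=\beta^{\nu p}(s^{2-\nu}/q)^p/\varepsilon=\beta^{\nu p}\chi(q)/\varepsilon. \tag{12}$$

By Lemma B.3(b), the expectation is at most $Cq\beta^{2p}\chi(q)/\varepsilon$. Both bounds suffice, because $\beta^{2+d/\nu+2p}=Y^{1/4}$. ∎

### C.4. Proof of Theorem 4.1

Work on $\mathcal G$, and let $j$ be the first phase that commits or fails. Every executed phase $\ell\le j$ has regret at most $\Pi_\ell$. The remaining rounds fall into three cases.

- If phase $j$ commits in step 1, they cost at most $T\varepsilon_j$.
- If it commits in step 3, they cost at most $T\varepsilon_j<\Pi_j$.
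- If it fails, they cost at most $2T\varepsilon_j$. A later query in $A_j$ has gap at most $\varepsilon_j$. A later query outside $A_j$ has gap at most its price, by (9). Step 3 limits the total of these prices to $\sum_{\ell>j}T\varepsilon_\ell=T\varepsilon_j$.

Now apply Lemmas C.1 and C.2, together with $\mathbb P(\mathcal E_{\ell,q})\le\mathbb P(\Gamma)\le Cq$:

$$
\mathbb ER_T\le C+C\sum_{q\in\mathcal P}q\Big[\sum_{\ell:\,Y<1}T\varepsilon_\ell+\sum_{\ell:\,Y\ge1}\Big(Y^{1/4}\frac{\chi(q)}{\varepsilon_\ell}+T\varepsilon_\ell Y^{-3/4}\Big)\Big].
$$

We have $T\varepsilon_\ell=\sqrt{\chi(q)T}\,Y^{1/2}$ and $\chi(q)/\varepsilon_\ell=\sqrt{\chi(q)T}\,Y^{-1/2}$. For fixed $q$, the values of $Y$ form a geometric sequence with ratio $1/4$. The bracket is therefore at most

$$2\sqrt{\chi(q)T}\sum_\ell\min\{Y^{1/2},Y^{-1/4}\}\le C\sqrt{\chi(q)T}.$$

The theorem follows from (2), since $\Phi_\nu(s)\sqrt T\ge1$ for large $T$. ∎

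## Appendix D. Proof of Theorem 4.2

### D.1. A Tilt That the Prediction Does Not Reveal

Set $\varepsilon=\sqrt{\chi(q)/T}$ and $D=(\varepsilon/q)^{1/\nu}$. Let $L=D$ if $\nu<1$, and $L=D(q/s)^p$ if $\nu>1$. Then

$$D\le L\le s^{-p}D,\qquad\varepsilon L/D=sL^\nu,\qquad\text{and, if }\nu>1,\quad T\varepsilon=s^{-2}L^{-\nu}. \tag{13}$$

The last identity is (12) with $\beta=1$. For large $T$ we have $L\le1/100$.

For $Q\in\mathcal C_D$, let $\tilde Q=Q+6De_1$ and $w=w_Q=z_Q+3De_1$. Define

$$h_Q(x)=\frac{\varepsilon}{D}(x_1-w_1)\,\psi\Big(\frac{x-w}{8L}\Big).$$

The sets $Q$ and $\tilde Q^+$ are disjoint and lie in $B(w,4D)$. We have $h_Q\le-2\varepsilon$ on $Q$ and $h_Q\ge2\varepsilon$ on $\tilde Q^+$. By (5) and (13),

$$\|h_Q\|_{\mathcal H}\le Cs,\qquad|h_Q(x)|\le\min\{8sL^\nu,\ \varepsilon|x-w|/D\}.$$

For constants $\Lambda\ge8$ and $\Lambda'$, let $E_Q$ be the event, determined by $f$, that the following hold:

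1. Both $Q$ and $\tilde Q^+$ meet $S(\varepsilon)$.
2. $|\langle f,h_Q\rangle|\le\Lambda'$.
3. $\Delta(x)\ge|h_Q(x)|+T\varepsilon\,h_Q(x)^2/\Lambda$ for all $x\in\mathcal X\setminus B(w,\Lambda D)$.

**Lemma D.1 (Hard objectives).** The constants $\Lambda,\Lambda'$ can be chosen so that $\sum_{Q\in\mathcal C_D}\mathbb P(E_Q)\ge cq$.

*Proof.* We start from a typical objective and raise a bump to create the near tie. Let $G_Q$ be the event that condition 3 holds and

$$x^*\in Q\cap[\tfrac14,\tfrac34]^d,\qquad\Delta(\tilde Q)\le\Lambda D^\nu,\qquad|\langle f,b_{\tilde Q}\rangle|\le\Lambda,\qquad|\langle f,h_Q\rangle|\le\Lambda.$$

The probability $c_1=\mathbb P(x^*\in[\frac14,\frac34]^d)$ is positive, by (4) applied to a large bump supported in that cube. On this event, let $Q$ be a cell containing $x^*$, so that $B(z_Q,10D)\subseteq\mathcal X$. We bound the probability that each remaining requirement fails.

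If $\nu>1$, then $\nabla f(x^*)=0$. So in both ranges of $\nu$, $\Delta(\tilde Q)\le C\omega_Q(f)D^\nu$. By Lemmas B.2 and B.1(b), the requirements on $\Delta(\tilde Q)$ and $\langle f,b_{\tilde Q}\rangle$ fail with probability at most $C/\Lambda$.

Next apply Lemma B.1(b) to $\langle f,h_Q\rangle/(Cs)$, with $r=D$ and $a=(L/D)^\nu$. Markov's inequality with the moment $m=\lceil dp\rceil$ shows that the requirement on $\langle f,h_Q\rangle$ fails with probability at most

$$C(s/\Lambda)^m(L/D)^d\le C/\Lambda.$$

Condition 3 is automatic wherever $h_Q=0$, which settles it for $\nu<1$. For $\nu>1$, consider the shells $r\le|x-w|<2r$, where $r=2^i\Lambda D\le8L$ and $i\ge0$. On such a shell, $|x-x^*|\ge r/2$. By (13), the right side of condition 3 is at most

$$\frac{2\varepsilon r}{D}+\frac{4T\varepsilon}{\Lambda}\Big(\frac{\varepsilon r}{D}\Big)^2\le4r^\nu\Big[\Big(\frac Dr\Big)^{\nu-1}+\frac1\Lambda\Big(\frac rL\Big)^{2-\nu}\Big].$$

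Apply (7) and sum the two geometric series, using $1<\nu<2$. Condition 3 fails with probability at most $C(\Lambda^{1-\nu}+\Lambda^{-1})$. We can therefore fix $\Lambda$ such that $\sum_Q\mathbb P(G_Q)\ge c_1/2$.

Now fix $Q$ and write $f=f^\circ+\theta b_{\tilde Q}$, with $\theta$ independent of $f^\circ$ as in Lemma B.3. Suppose $f$ satisfies $G_Q$. Then $|\theta|\le C$, by (5). Let $\tau_0\in[0,\Lambda]$ be the least $\tau\ge0$ with

$$\max_{\tilde Q^+}(f+\tau b_{\tilde Q})=\max_{\mathcal X}f.$$

For $\tau\in[\tau_0,\tau_0+q]$, the function $f+\tau b_{\tilde Q}$ satisfies $E_Q$:

- Its maximum is attained in $\tilde Q^+$ and exceeds its value at $x^*\in Q$ by at most $qD^\nu=\varepsilon$.
- Its pairing with $h_Q$ has changed by $\tau\langle b_{\tilde Q},h_Q\rangle_{\mathcal H}$, which is bounded. This determines $\Lambda'$.
- Its gaps outside $B(w,\Lambda D)$ are at least those of $f$.

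By (5), the density of $\theta$ is bounded below on any fixed bounded interval. Hence $\mathbb P(E_Q\mid f^\circ)\ge cq$ whenever $\mathbb P(G_Q\mid f^\circ)>0$. So $\mathbb P(E_Q)\ge cq\,\mathbb P(G_Q)$, and summing over $Q$ finishes the proof. ∎

### D.2. Testing the Sign of the Tilt

**Lemma D.2 (Two-point bound).** Fix $g$, and fix $f$ satisfying $E_Q$. Put $f^\pm=f\pm h_Q$. Then all maximizers of $f^\pm$ lie in $B(w_Q,\Lambda D)$, and

$$\max\{\mathcal R(f^+,g),\ \mathcal R(f^-,g)\}\ge c_2T\varepsilon.$$

*Proof.* Condition 1 gives $\max f^\pm\ge\max f+\varepsilon$. The gap functions of $f^\pm$ therefore satisfy $\Delta^\pm\ge\varepsilon+\Delta\mp h_Q$. In particular, $\Delta^++\Delta^-\ge2\varepsilon$.

Outside $B(w,\Lambda D)$, condition 3 gives $\Delta^\pm\ge\varepsilon+T\varepsilon h_Q^2/\Lambda$, which locates the maximizers. Inside this ball, $h_Q^2\le\Lambda^2\varepsilon^2\le\Lambda^2/T$. Thus, on all of $\mathcal X$,

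$$h_Q^2\le\frac{\Lambda^2}{T}+\frac{\Lambda\,\Delta^+}{T\varepsilon}.$$

Let $P^\pm$ be the laws of the interaction with $(f^\pm,g)$. The prediction oracle is the same under both, so the chain rule gives

$$\mathrm{KL}(P^+\|P^-)=\frac2{\eta^2}\,\mathbb E^+\sum_{t\le T}h_Q(x_t)^2\le\frac2{\eta^2}\Big(\Lambda^2+\frac{\Lambda\,\mathcal R(f^+,g)}{T\varepsilon}\Big).$$

If $\mathcal R(f^+,g)\ge T\varepsilon$, we are done. Otherwise the divergence is at most $C$. Let $F=\{\sum_t\Delta^+(x_t)\ge T\varepsilon\}$. On $F^c$ we have $\sum_t\Delta^-(x_t)\ge T\varepsilon$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that

$$P^+(F)+P^-(F^c)\ge\tfrac12e^{-\mathrm{KL}(P^+\|P^-)}.$$

Hence $\mathcal R(f^+,g)+\mathcal R(f^-,g)\ge cT\varepsilon$. ∎

### D.3. Proof of Theorem 4.2

Let $\mathcal B=\{(f,g):\mathcal R(f,g)\ge c_2T\varepsilon\}$, and note that $T\varepsilon=\sqrt{\chi(q)T}$. Define

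$$E'_Q=E_Q\cap\{|\langle f^\perp,h_Q/s\rangle|\le C\}.$$

Since $\|h_Q/s\|_{\mathcal H}$ is bounded and $f^\perp$ is independent of $f$, we can choose $C$ so that $\mathbb P(E_Q')\ge\mathbb P(E_Q)/2$. On $E'_Q$, identity (1) gives

$$|\langle\xi,h_Q/s\rangle|=|\langle f,h_Q\rangle-\rho\langle f^\perp,h_Q/s\rangle|\le C.$$

Shifting $\xi$ by $\pm h_Q/s$ leaves $g$ unchanged and turns $f$ into $f^\pm$. Formula (4) can be written as

$$\mathbb EF(\xi)=\mathbb E\big[F(\xi+v)\,e^{-\langle\xi,v\rangle-\|v\|^2_{\mathcal H}/2}\big].$$

Apply it conditionally on $g$, with $v=\pm h_Q/s$. The exponential factor is at least $c$ on $E_Q'$. By the first claim of Lemma D.2, for each sign,

$$\mathbb P\big((f,g)\in\mathcal B,\ x^*\in B(w_Q,\Lambda D)\big)\ge c\,\mathbb P\big(E'_Q,\ (f^\pm,g)\in\mathcal B\big).$$

By the second claim of Lemma D.2, the two probabilities on the right sum to at least $\mathbb P(E'_Q)$. Each point lies in at most $(2\Lambda+1)^d$ of the balls $B(w_Q,\Lambda D)$. Summing over $Q$ and using Lemma D.1 gives

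$$\mathbb P\big((f,g)\in\mathcal B\big)\ge c\sum_Q\mathbb P(E_Q)\ge cq.\qquad∎$$
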